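# Calibrating liftings for rank-structured estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Many complexity indices are the rank of a linear function $\Lambda(X)$ of the unknown, and are relaxed by the lifted trace norm $\|\Lambda(X)\|_*$. Replacing $\Lambda(X)$ by $P\Lambda(X)Q$, with $P$ and $Q$ invertible, preserves the index but changes the relaxation. We ask how good the best such relaxation is. For every lifting, we show that the smallest achievable variance equals the largest number of degrees of freedom per unit of rank, within a sharp factor of two in each direction. It follows that any concave bound on the number of measurements needed by an arbitrary decoder is attained by one convex program, up to a logarithm. The logarithm disappears when there are polylogarithmically many degrees of freedom per unit of rank. We also give an algorithm that finds $P$ and $Q$ in polynomially many iterations.

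## 1. Introduction

In compressed sensing, spectral estimation and system identification, an object is often considered simple when some matrix built from it has low rank. The number of nonzero entries of a vector is the rank of a diagonal matrix. The order of a linear system is the rank of a block Hankel matrix. Richard, Bach & Vert (2013) showed that indices combining several structures, such as their *ranksity*, have the same form. They called the linear map $\Lambda$ a *lifting* and studied the penalty $\|\Lambda(X)\|_*$.

For unstructured matrices, the trace norm needs a number of Gaussian measurements proportional to the number of parameters (Candès & Plan, 2011; Chandrasekaran et al., 2012). Other structures have been treated one at a time, for instance Hankel matrices by Cai et al. (2016). The general bound of Richard et al. applies to liftings that are multiples of isometries. It is of the order of the rank, times a logarithm, times a *variance* of $\Lambda$, which they reduce by tuning a scalar weight. This variance can be far larger than a parameter count would suggest. There are even liftings whose rank-one objects have one degree of freedom, yet whose trace norm cannot recover them all from any incomplete set of measurements (Section 5.4).

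We show that such failures can be repaired by two changes of basis that depend only on the lifting. Section 2 introduces the variance profile of a lifting and the dimension profile of its index. Section 3 states that the best variance profile is the concave majorant of the dimension profile, within a factor of two, and derives recovery guarantees and lower bounds. Section 4 gives the algorithm and Section 5 gives examples. To our knowledge, no guarantee in terms of degrees of freedom was previously available for general liftings.

Weighted trace norms have been used before, with weights taken from a sampling distribution (Salakhutdinov & Srebro, 2010) or from an earlier estimate (Mohan & Fazel, 2010). Our methods come from the literature on scaling:

- Barthe (1998) and Forster (2002) balance a family of vectors, and Gurvits (2004) balances a fixed tuple of matrices. Here the tuple must also remain orthonormal.
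- Tensor scaling (Bürgisser et al., 2018) reaches prescribed marginals when they are feasible. We identify bounds on the marginals that are feasible for every matrix space. Our iteration bound adapts their use of integral covariants.
- The closest statement we know is due to Derksen (2020), who compares the best top eigenvalues of a tensor's marginals with its slice rank. That comparison does not impose orthonormality or control the rest of the spectrum.
- Repeatedly shrinking directions of large leverage is an idea used by Cohen et al. (2015) for the rows of a matrix.

Throughout, $\Lambda:\mathbb R^D\to\mathbb R^{N\times M}$ is linear and injective, $\mathcal A$ is its range, and $\rho=\min(N,M)$. We write $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{op}$ for the Frobenius, trace and operator norms. Singular values $\sigma_i$ are in nonincreasing order, and $\mathrm{tail}_r(B)=\sum_{i>r}\sigma_i(B)$. For $L\succeq0$, $s_r(L)$ is the sum of the $r$ largest eigenvalues, or the trace if $r$ exceeds the size of $L$. The letter $C$ denotes universal constants.

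## 2. Tune or calibrate?

### 2.1. Tuning: the weight $\beta$

For $X\in\mathbb R^{n\times m}$, Richard et al. use the liftings

$$\Pi(X)=\begin{pmatrix}(1-\beta)X&0\\0&\beta\,\mathrm{Diag}(\mathrm{vec}X)\end{pmatrix},$$

$$\Phi(X)=\big[(1-\beta)X^\top\otimes I_n,\ (1-\beta)I_m\otimes X,\ \beta\,\mathrm{Diag}(\mathrm{vec}X)\big].$$

Their ranks are $\mathrm{rank}(X)+\|X\|_0$ and the ranksity of $X$. Changing $\beta\in(0,1)$ multiplies the lifted matrix by an invertible diagonal matrix. It therefore explores one curve in a much larger family of liftings with the same index.

### 2.2. Calibrating: the variance profile

A *calibration* is a pair of invertible matrices $P\in\mathbb R^{N\times N}$ and $Q\in\mathbb R^{M\times M}$. It defines the lifting $\widetilde\Lambda(X)=P\Lambda(X)Q$, with range $\mathcal B=P\mathcal AQ$.

**Definition 1.** *Let $B_1,\dots,B_D$ be a Frobenius-orthonormal basis of $\mathcal B$, and set*

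$$L=\sum_lB_lB_l^\top,\qquad R=\sum_lB_l^\top B_l .$$

*The variance profile of the calibration is $v(r)=\max\{s_r(L),s_r(R)\}$.*

The matrices $L$ and $R$ do not depend on the basis, and both have trace $D$. When $\widetilde\Lambda$ is an isometry, $v(1)$ is the variance of Richard et al.

### 2.3. The degrees of freedom of an index

**Definition 2.** *For an integer $r\ge0$, let*

$$\delta(r)=\dim\{X\in\mathbb R^D:\ \mathrm{rank}\,\Lambda(X)\le r\},$$

*the dimension being that of a real algebraic set. Let $\bar\delta$ be the least concave majorant of $\delta$ on $[0,\infty)$.*

These functions depend only on the index. The function $\bar\delta$ is nondecreasing and subadditive, and

$$\bar\delta(0)=0,\qquad \bar\delta(1)=\max_{r\ge1}\frac{\delta(r)}r,\qquad \frac{rD}{\rho}\le\bar\delta(r)\le D\quad(r\le\rho).\tag{1}$$

## 3. Theoretical guarantees for calibrated trace norms

The proofs are collected in the appendix.

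### 3.1. The best variance is a dimension

**Proposition 1.** *Let $\Lambda$ be any injective lifting.*

*(i) Every calibration satisfies $v(r)\ge\frac12\bar\delta(r)$ for all $r\ge1$.*

*(ii) For every $\varepsilon>0$, there is one calibration satisfying $v(r)\le(2+\varepsilon)\bar\delta(r)$ for all $r\ge1$.*

*Neither $\frac12$ nor $2$ can be improved, even at $r=1$.*

Part (i) is a tangent space computation. Part (ii) says that a large family of low-rank objects is the only obstruction to a small variance.

### 3.2. Compressed sensing and stable recovery

Fix a calibration with $v\le18\bar\delta$. It exists by Proposition 1, and Section 4 computes one. Let $G_1,\dots,G_d$ be independent standard Gaussian $N\times M$ matrices, and set

$$\omega(X)=\big(\langle G_i,\widetilde\Lambda(X)\rangle\big)_{i\le d}.$$

Given $y$ with $\|y-\omega(X^\star)\|_2\le\xi$, let $\widehat X$ be any solution of

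$$\min_X\ \|\widetilde\Lambda(X)\|_*\quad\text{s.t.}\quad\|\omega(X)-y\|_2\le\xi.\tag{2}$$

**Proposition 2.** *Let $1\le r\le\rho$ and*

$$d\ \ge\ C\min\Big\{\bar\delta(r)\log\frac{eD}{\bar\delta(r)},\ \ \bar\delta(r)+r\log^3\frac{N+M}{r}\Big\}.\tag{3}$$

*With probability at least $1-e^{-d/32}$, simultaneously for all $X^\star$, $\xi$ and $y$ as above,*

$$\|\widetilde\Lambda(\widehat X-X^\star)\|_F\le\max\Big\{\frac{\mathrm{tail}_r(\widetilde\Lambda(X^\star))}{\sqrt r},\ \frac{8\xi}{\sqrt d}\Big\}.\tag{4}$$

*In particular, for $\xi=0$, every $X^\star$ with $\mathrm{rank}\,\Lambda(X^\star)\le r$ is recovered exactly.*

The penalty does not depend on $r$, and the first bound in (3) does not depend on the size of the lifted matrix.

Let $d^*(r)$ be the least number of linear measurements that determine every $X$ of index at most $r$, allowing any design and any decoder. A manifold of dimension $\delta(r)$ has no continuous injection into a space of smaller dimension. Hence $d^*(r)\ge\delta(r)$, and (1) gives the following.

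**Corollary 1 (Comparison with any decoder).** *Let $f$ be concave, with $d^*(j)\le f(j)$ for all integers $j\ge0$. The conclusion of Proposition 2 holds as soon as*

$$d\ge C\min\Big\{f(r)\log\frac{e\rho}{r},\ \ f(r)+r\log^3\frac{N+M}r\Big\}.$$

In general the design $\omega$ is correlated in the coordinates of $X$. Symmetry removes the correlation.

**Corollary 2 (Isotropic designs).** *Let a group of orthogonal maps $g$ act irreducibly on $\mathbb R^D$, and suppose that $\Lambda(gX)=U_g\Lambda(X)V_g$ with $U_g,V_g$ orthogonal. In Propositions 1(ii) and 2, $\widetilde\Lambda$ can then be taken to be an isometry, so that the design has i.i.d. standard Gaussian entries.*

### 3.3. The role of the concave majorant

When $\delta$ is concave, Proposition 2 is optimal at every rank up to a logarithm. It is then optimal up to a constant whenever $\delta(r)\ge r\log^3((N+M)/r)$. When $\delta$ is not concave, $\bar\delta$ is still a lower bound in two senses.

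**Proposition 3.** *(i) For every lifting and $r\le\rho$, determining all $k$-tuples of objects whose indices sum to at most $kr$ requires at least $k\bar\delta(r)-D$ linear measurements.*

*(ii) For every multiple $n$ of $512$, there is a lifting into $\mathbb R^{n\times n}$ with $\delta(n/2)=0$ and the following property. For every calibration, every $1\le r\le n/512$, every linear design and every decoder, the noiseless case of (4) can hold for all $X^\star$ only if*

$$d\ge rn/512\ge\bar\delta(r)/1024 .$$

So $\bar\delta$ cannot be replaced by $\delta$ in Proposition 2.

## 4. An algorithm for calibrating a lifting

For $L\succeq0$, define $S_r(L)$ spectrally. It is $1$ on the eigenspaces above the $r$-th largest eigenvalue and $0$ on those below it. On the remaining eigenspace it is the constant that makes its trace equal to $r$. Thus $0\preceq S_r(L)\preceq I$ and $\mathrm{tr}(S_r(L)L)=s_r(L)$.

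For $r\le\rho$, the step $\mathrm{Shrink}_\eta(r)$ computes $L$ and $R$ for the current calibration and performs

$$\begin{cases}P\leftarrow(I-\eta S_r(L))^{1/2}P&\text{if }s_r(L)\ge s_r(R),\\ Q\leftarrow Q(I-\eta S_r(R))^{1/2}&\text{otherwise.}\end{cases}$$

The algorithm does not need to know $\bar\delta$. Its first phase estimates it.

> **Algorithm 1.** Calibration with iteration budget $T$.
>
> 1. For each $r=1,\dots,\rho$, start from $(I,I)$ and apply $\mathrm{Shrink}_{1/8}(r)$ a total of $T$ times. Let $m_r$ be the smallest value of $v(r)$ encountered.
> 2. Restart from $(I,I)$. While $v(r)>6m_r$ for some $r\le\rho$, apply $\mathrm{Shrink}_{1/8}(r)$.
> 3. Return $(P,Q)$.

**Proposition 4.** *Suppose the matrices $\Lambda(e_l)$ have integer entries of absolute value at most $K$. Take $T=\lfloor36\rho\log(NMK)\rfloor+1$. Algorithm 1 performs at most $(\rho+1)T$ steps. Its estimates satisfy $\frac12\bar\delta(r)\le m_r\le3\bar\delta(r)$, and its output satisfies $v\le18\bar\delta$.*

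Each step consists of an orthonormalization and two symmetric eigendecompositions, which we treat as exact. If $\Lambda$ is block diagonal, then so are $L$, $R$, $P$ and $Q$ throughout. A sum of trace norms therefore remains a sum of trace norms of the same sizes.

## 5. Examples

### 5.1. Ranksity and "trace + 1"

The ranks of $\Phi(X)$ and $\Pi(X)$ are at least $\|X\|_0$, so $\bar\delta(t)\le t$. Both liftings are equivariant under signed permutations of rows and columns, which act irreducibly. After calibration, $O(t\log(enm/t))$ i.i.d. Gaussian measurements therefore recover all matrices of index at most $t\le nm$.

This gives the rates of Richard et al., uniformly over signals and with no variance computation. It does not beat the rate of the $\ell_1$ norm, in line with the obstruction of Oymak et al. (2015) for combinations of norms.

### 5.2. Block Hankel matrices

Let $\Lambda(X)=(X_{i+j})_{0\le i,j<b}$, with blocks of size $p\times q$. Here a calibration can be written down. Put $k=b-1$, and multiply block row $i$ and block column $i$ by $\binom ki^{1/2}$. The formula $\binom{2k}t^{-1}=(2k+1)\int_0^1u^t(1-u)^{2k-t}du$ gives

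$$\sum_{j=0}^k\frac{\binom ki\binom kj}{\binom{2k}{i+j}}=\frac{2k+1}{k+1}.$$

Hence $L=(2-1/b)qI$ and $R=(2-1/b)pI$. For $r\le\rho$ we get $v(r)=rD/\rho\le\bar\delta(r)\le2v(r)$.

For scalar Hankel matrices, Proposition 2 gives uniform recovery from $O(r\log(eb/r))$ measurements. The bound of Cai et al. (2016), for the unweighted penalty and a fixed signal, is $O(r\log^2b)$. If $p+q\ge\log^3b$, then $O(r(p+q))$ measurements suffice.

### 5.3. Moment matrices

Let $E$ be any space of real polynomials, with basis $f_1,\dots,f_b$. Let $E\cdot E$ be the span of their pairwise products, and write its dimension as $D=2b-1+g$. For a linear form $X$ on $E\cdot E$, put $\Lambda(X)=(X(f_if_j))_{i,j}$.

Consider a point of rank $r<b$, with kernel $E'\subset E$. Every direction tangent to the rank-$r$ locus vanishes on $E'\cdot E'$. Comparing leading monomials gives $\dim(E'\cdot E')\ge2(b-r)-1$. Therefore $\bar\delta(r)\le g+2r$.

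The moments of all signed measures with $r$ atoms are thus recovered from $O((g+r)\log(eb/r))$ measurements, with no separation condition. We know no formula for the weights in this generality.

### 5.4. Calibration cannot be skipped

Take the trace Lasso lifting $\Lambda(x)=B\,\mathrm{Diag}(x)$ (Grave et al., 2011). Let $B$ be invertible, with unit columns satisfying $\|b_i-b_j\|_2<1/D$. Then $\delta(r)=r$, so the calibrated penalty recovers all $1$-sparse vectors from $O(\log(eD))$ measurements.

The uncalibrated penalty needs $D$ measurements, whatever the design. A subgradient $z$ at $e_i$ has $z_i=1$, and $z_j=b_j^\top We_j$ for $j\ne i$, where $b_i^\top W=0$ and $\|W\|_{op}\le1$. Hence $|z_j|<1/D$. Recovering every $e_i$ requires one such vector for each $i$ in the row space of the design. These $D$ vectors form a strictly diagonally dominant matrix, so they are independent.

## 6. Discussion and perspectives

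For an index defined by a rank, a dimension count is enough to obtain both a convex penalty and a recovery guarantee. This includes any index built, like ranksity, as the dimension of a sum of ranges of linear maps that depend linearly on $X$.

**Limits.** Outside the setting of Corollary 2, we choose the covariance of the design. The error in (4) is then measured in the calibrated Euclidean norm, which can differ greatly from the original one. Exact recovery is unaffected by the choice of norm. At ranks where $\delta(r)\ll\bar\delta(r)$, Proposition 3 shows optimality for tuples and for some liftings, but not for a single object under every lifting. Finding the best calibrated sample complexity at those ranks remains open.

## Appendix

### Proof of Proposition 1

We first define a potential and state two lemmas. Put $A_l=\Lambda(e_l)$ and

$$\mathrm{Vol}(P,Q)=\det\big(\langle PA_lQ,PA_{l'}Q\rangle\big)_{l,l'\le D}^{1/2}.$$

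Let $P$ be an invertible contraction with singular values $e^{-a_i}$, where $a_1\ge\dots\ge a_N\ge0$. Define

$$\Psi(P)=\int_0^\infty\bar\delta\big(\#\{i:a_i>t\}\big)\,dt=\sum_iw_ia_i,\qquad w_i=\bar\delta(i)-\bar\delta(i-1).$$

Define $\Psi(Q)$ in the same way. The $w_i$ are nonnegative and nonincreasing. So $\Psi(P)$ is a nonnegative combination of the quantities

$$a_1+\dots+a_j=\log\|{\wedge^j}P^{-1}\|_{op}.$$

It follows that $\Psi(P'P)\le\Psi(P')+\Psi(P)$. For invertible contractions, set

$$F(P,Q)=\log\mathrm{Vol}(P,Q)+2\Psi(P)+2\Psi(Q).$$

**Lemma 1.** *The function $F$ is bounded below.*

**Lemma 2.** *Let $0<\varepsilon\le1$ and $1\le r\le\rho$. If $v(r)\ge(2+\varepsilon)\bar\delta(r)$, then $\mathrm{Shrink}_{\varepsilon/8}(r)$ decreases $F$ by at least $\varepsilon^2D/(24\rho)$.*

*Part (ii).* We may assume $\varepsilon\le1$. Start from $(I,I)$, and apply $\mathrm{Shrink}_{\varepsilon/8}(r)$ whenever the desired inequality fails at some $r\le\rho$. The iterates are invertible contractions. By the two lemmas the process stops. For $r>\rho$ the inequality is automatic, since $\bar\delta(r)=D$.

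*Part (i).* By semialgebraic stratification, $\mathcal B$ contains a smooth manifold of dimension $\delta(r)$ on which the rank is constant and at most $r$. Fix a point of it. Let $S$ and $S'$ be the orthogonal projections onto its column and row spaces. Each tangent vector $H$ lies in $\mathcal B$ and satisfies $(I-S)H(I-S')=0$. Hence

$$\|H\|_F^2\le\|SH\|_F^2+\|HS'\|_F^2 .$$

Sum over an orthonormal basis of the tangent space, and extend it to an orthonormal basis of $\mathcal B$. This gives

$$\delta(r)\le\mathrm{tr}(SL)+\mathrm{tr}(S'R)\le s_r(L)+s_r(R).$$

The right side is concave in $r$, so it also dominates $\bar\delta(r)$.

*Sharpness of $\frac12$.* The identity lifting on $\mathbb R^{n\times n}$ has $v(1)=n$ and $\bar\delta(1)=2n-1$.

*Sharpness of $2$.* Take $\Lambda(x)=(x_{i+j})_{0\le i,j<n}$, with $x_t=0$ for $t\ge n$. For $x\ne0$ the rank is one plus the largest $t$ with $x_t\ne0$. Thus $\delta(r)=r$ for $r\le n$, and $\bar\delta(1)=1$.

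Consider any calibration. Outer orthogonal factors do not change $v$, so we may assume that $P$ and $Q^\top$ are upper triangular. Then $P\Lambda(e_t)Q$ is supported on $\{i+j\le t\}$. Gram–Schmidt gives an orthonormal basis $B_0,\dots,B_{n-1}$ with the same support property. Therefore

$$\sum_i(i+\tfrac12)(L_{ii}+R_{ii})\le\sum_{t<n}(t+1)=\frac{n(n+1)}2 .$$

A density on $[0,\infty)$ of mass $n$ and height at most $v(1)$ has first moment at least $n^2/(2v(1))$. Applying this to the step functions with values $L_{ii}$ and $R_{ii}$ shows that the left side is at least $n^2/v(1)$. Hence $v(1)\ge2n/(n+1)$. □

**Proof of Lemma 1.** Take singular value decompositions

$$P=O\,\mathrm{Diag}(e^{-a})\,U,\qquad Q=V\,\mathrm{Diag}(e^{-b})\,O'.$$

For a set $J$ of $D$ matrix positions, put $W(J)=\sum_{(i,j)\in J}(a_i+b_j)$. Let $p_J(U,V)$ be the $D\times D$ determinant formed by the entries of $UA_1V,\dots,UA_DV$ in these positions. The Cauchy–Binet formula gives

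$$\mathrm{Vol}(P,Q)^2=\sum_Jp_J(U,V)^2e^{-2W(J)}.\tag{5}$$

Let $\mathcal J(a,b)$ be the family of sets $J$ with $W(J)\le2\Psi(P)+2\Psi(Q)$. It depends only on $(a,b)$. We claim that for all orthogonal $U,V$, some $J\in\mathcal J(a,b)$ has $p_J(U,V)\ne0$.

Regard each position as a linear form on $U\mathcal AV$. Scan the positions in increasing order of $a_i+b_j$, and keep each one that is independent of those already kept. The resulting set $J$ has $D$ elements, and $p_J(U,V)\ne0$. The number of its positions with $a_i+b_j>t$ equals the dimension of

$$\mathcal A_t=\{A\in U\mathcal AV:\ A_{ij}=0\text{ whenever }a_i+b_j\le t\}.$$

Let $\alpha(t)=\#\{i:a_i>t\}$ and $\alpha'(t)=\#\{j:b_j>t\}$. Every matrix in $\mathcal A_t$ is supported on the union of $\alpha(t/2)$ rows and $\alpha'(t/2)$ columns. Its rank is at most the sum of these two numbers. Consequently

$$\dim\mathcal A_t\le\delta\big(\alpha(t/2)+\alpha'(t/2)\big)\le\bar\delta(\alpha(t/2))+\bar\delta(\alpha'(t/2)).$$

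Integrating over $t\ge0$ gives $W(J)\le2\Psi(P)+2\Psi(Q)$, which proves the claim.

For each family $\mathcal J(a,b)$, the function $\sum_{J\in\mathcal J(a,b)}p_J^2$ is therefore continuous and positive on the compact set $O(N)\times O(M)$. Only finitely many families occur. These functions thus have a common lower bound $c>0$, and (5) gives $F\ge\frac12\log c$. □

**Proof of Lemma 2.** By symmetry, suppose that $P$ is updated. Put $\eta=\varepsilon/8$ and $S=S_r(L)$. The step multiplies the volume by $\det(I-\eta\Gamma)^{1/2}$, where $\Gamma_{ll'}=\langle B_l,SB_{l'}\rangle$. We have $0\preceq\Gamma\preceq I$ and $\mathrm{tr}\,\Gamma=v(r)$. So $\log\mathrm{Vol}$ decreases by at least $\eta v(r)/2$.

The eigenvalues $\pi_1\ge\pi_2\ge\cdots$ of $S$ lie in $[0,1]$ and sum to $r$. Hence

$$2\Psi\big((I-\eta S)^{1/2}\big)=-\sum_iw_i\log(1-\eta\pi_i)\le\frac{\eta}{1-\eta}\sum_iw_i\pi_i\le\frac{\eta\,\bar\delta(r)}{1-\eta}.$$

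By subadditivity of $\Psi$, the decrease of $F$ is at least

$$\eta\bar\delta(r)\Big(\frac\varepsilon2-\frac\eta{1-\eta}\Big)\ge\frac\varepsilon8\cdot\frac{5\varepsilon}{14}\,\bar\delta(r)\ge\frac{\varepsilon^2D}{24\rho}.$$

The last inequality uses (1). □

### Proof of Proposition 2

Let $G=\sum_lg_lB_l$ be a standard Gaussian element of $\mathcal B$. Consider the norm $|G|_r=(\sum_{i\le r}\sigma_i(G)^2)^{1/2}$.

**Lemma 3.** *If $v(r)\le s\le D$, then*

$$\mathbb E|G|_r^2\le C\min\Big\{s\log\frac{eD}s,\ s+r\log^3\frac{N+M}r\Big\}.$$

The rest is the usual null space argument (see Kabanava et al., 2016). We view $\omega$ as a standard Gaussian map on $\mathcal B$. Let

$$\mathcal T=\{H\in\mathcal B:\ \|H\|_F=1,\ \|H\|_*\le4\sqrt r\}.$$

For $H\in\mathcal T$, von Neumann's trace inequality gives

$$\langle G,H\rangle\le|G|_r+4\sqrt r\,\sigma_{r+1}(G)\le5|G|_r .$$

Apply Lemma 3 with $s=\min\{18\bar\delta(r),D\}$. If $\mathcal T$ is nonempty and the constant in (3) is large enough, its Gaussian width $w=\mathbb E\sup_{H\in\mathcal T}\langle G,H\rangle$ is at most $\sqrt d/5$.

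Gordon's theorem (1988) states that, with probability at least $1-e^{-t^2/2}$,

$$\min_{H\in\mathcal T}\|\omega(H)\|_2\ge\frac d{\sqrt{d+1}}-w-t .$$

Take $t=\sqrt d/4$. With probability at least $1-e^{-d/32}$, we then have $\|\omega(H)\|_2\ge\sqrt d/4$ for all $H\in\mathcal T$. This also holds trivially if $\mathcal T$ is empty. We work on this event.

Put $B=\widetilde\Lambda(X^\star)$ and $H=\widetilde\Lambda(\widehat X-X^\star)$. Optimality and Mirsky's inequality give

$$\|B\|_*\ge\|B+H\|_*\ge\sum_i|\sigma_i(B)-\sigma_i(H)| .$$

It follows that $\mathrm{tail}_r(H)\le\sum_{i\le r}\sigma_i(H)+2\,\mathrm{tail}_r(B)$, and so

$$\|H\|_*\le2\sqrt r\,\|H\|_F+2\,\mathrm{tail}_r(B).$$

If $\|H\|_F>\mathrm{tail}_r(B)/\sqrt r$, then $H/\|H\|_F\in\mathcal T$. Since $\|\omega(H)\|_2\le2\xi$, we obtain $\|H\|_F\le8\xi/\sqrt d$. □

**Proof of Lemma 3.** We use two published inequalities. Let $Y$ be a centered symmetric Gaussian matrix of size $k$, and let $p\ge1$ be an integer. Put $\sigma^2=\|\mathbb EY^2\|_{op}$, and let $\gamma^2$ be the operator norm of the covariance of the entries of $Y$. Then

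$$\mathbb E\,\mathrm{tr}\,Y^{2p}\le(2p)^p\,\mathrm{tr}\big[(\mathbb EY^2)^p\big],\tag{6}$$

$$\big(k^{-1}\mathbb E\,\mathrm{tr}\,Y^{2p}\big)^{1/2p}\le2\sigma+2p^{3/4}\sqrt{\sigma\gamma}.\tag{7}$$

The first is the noncommutative Khintchine inequality (Buchholz, 2001). The second combines Theorem 2.7 and Lemma 2.5 of Bandeira et al. (2023).

Let $S$ and $S'$ project onto $r$ leading eigenvectors of $L$ and $R$. Write

$$G=SG+(I-S)GS'+G',\qquad G'=(I-S)G(I-S').$$

Each of the first two terms has expected squared Frobenius norm at most $s$. Hence $\mathbb E|G|_r^2\le6s+3\,\mathbb E|G'|_r^2$.

We have $\mathbb EG'G'^\top\preceq(I-S)L(I-S)$, so this matrix has norm at most $s/r$ and trace at most $D$. The same bounds hold for $\mathbb EG'^\top G'$. By the Hölder and Jensen inequalities,

$$\mathbb E|G'|_r^2\le r^{1-1/p}\Big(\mathbb E\sum_i\sigma_i(G')^{2p}\Big)^{1/p}.$$

Take $Y=\begin{pmatrix}0&G'\\G'^\top&0\end{pmatrix}$. Inequality (6) gives

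$$\mathbb E|G'|_r^2\le2p\,s\,(D/s)^{1/p}.$$

The choice $p=\lceil\log(eD/s)\rceil$ proves the first bound.

For the second, $G'$ is a contractive image of a standard Gaussian vector, so $\gamma^2\le2$. Inequality (7) gives

$$\mathbb E|G'|_r^2\le Cr\Big(\frac{N+M}r\Big)^{1/p}\Big(\frac sr+p^3\Big).$$

Choose $p=\lceil\log((N+M)/r)\rceil$. □

### Proof of Corollary 2

Suppose that $P$ commutes with every $U_g$ and $Q$ with every $V_g$, as holds at $(I,I)$. Then $\mathcal B$ is invariant under the isometries $B\mapsto U_gBV_g$. So $L$ commutes with $U_g$, and $R$ commutes with $V_g$. Since $S_r(L)$ and $S_r(R)$ are functions of $L$ and $R$, each shrinking step preserves the commutation.

The final quadratic form $\|\widetilde\Lambda(X)\|_F^2$ is therefore invariant under the group. Its eigenspaces are invariant subspaces, so by irreducibility it is a multiple of $\|X\|_2^2$. Multiplying $P$ by a scalar makes $\widetilde\Lambda$ an isometry. □

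### Proof of Proposition 3

*Part (i).* There are integers $r_1\le r\le r_2$ and $\theta\in[0,1]$ with

$$r=\theta r_1+(1-\theta)r_2,\qquad\bar\delta(r)=\theta\delta(r_1)+(1-\theta)\delta(r_2).$$

Let $\lceil\theta k\rceil$ of the objects have index at most $r_1$, and the others index at most $r_2$. These tuples are admissible. They form a set of dimension at least $k\bar\delta(r)-D$, on which the design must be injective.

*Part (ii).* We perturb a space that has many low-rank matrices in every calibration. Put $k=n/32$ and $h=n/512$. Identify $\mathbb R^n$ with $\mathbb R^{16}\otimes\mathbb R^{n/16}$, and let

$$E_j=(1,j,\dots,j^{15})\otimes\mathbb R^{n/16},\qquad1\le j\le31 .$$

Any $16$ of these subspaces span $\mathbb R^n$.

Matrices of rank at most $2k$ form a cone of dimension at most $n^2/8$. A generic matrix space $\mathcal G$ of dimension $n^2/8$ therefore has no such nonzero matrix in $\mathcal G^\perp$. Set

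$$\mathcal A_0=\mathcal G+\sum_jE_j\otimes E_j,\qquad\dim\mathcal A_0\le n^2/4 .$$

Matrices of rank at most $n/2$ form a cone of codimension $n^2/4$. So there are spaces $\mathcal A$ of the same dimension as $\mathcal A_0$, arbitrarily close to it, with $\delta(n/2)=0$.

Let $S,S'$ be any orthogonal projections of rank $k$. We need two facts.

(a) *For $r\le h$, the space $\mathcal A_0$ has a subspace $\mathcal S$ of dimension $rh$, consisting of matrices of rank at most $r$, on which $\|SAS'\|_F\ge c\|A\|_F$. The constant $c>0$ is independent of $S$ and $S'$.*

At most $15$ indices $j$ have $\dim SE_j<h$, and at most $15$ have $\dim S'E_j<h$. Choose $j$ in neither set. Take $U,V\subset E_j$ of dimensions $r$ and $h$, on which $S$ and $S'$ respectively are injective, and let $\mathcal S=U\otimes V$. The same $\mathcal S$ works for nearby projections, so compactness makes $c$ uniform.

(b) *The orthogonal projection $\mathcal P(A)=A-(I-S)A(I-S')$ maps $\mathcal A$ onto the whole range of $\mathcal P$. It has a right inverse whose norm is bounded uniformly in $S$, $S'$ and in $\mathcal A$ near $\mathcal A_0$.*

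A matrix in the range of $\mathcal P$ has rank at most $2k$. If it is orthogonal to $\mathcal P(\mathcal A_0)$, it lies in $\mathcal G^\perp$ and so is zero. This proves surjectivity for $\mathcal A_0$. Continuity and compactness give the rest.

Now fix a calibration, and put $p=\sigma_k(P)$ and $q=\sigma_k(Q)$. Let $S$ and $S'$ project onto $k$ leading eigenvectors of $P^\top P$ and $QQ^\top$. For $A\in\mathcal S$, project $A$ orthogonally onto $\mathcal A$ and correct the result with the right inverse from (b). This gives $A'\in\mathcal A$, linear in $A$, with

$$\mathcal P(A'-A)=0,\qquad\|A'-A\|_F\le\varepsilon\|A\|_F .$$

Here $\varepsilon\to0$ as $\mathcal A\to\mathcal A_0$, uniformly in the calibration. Consequently

$$\|P(A'-A)Q\|_F\le\varepsilon pq\|A\|_F,\qquad\|PAQ\|_F\ge cpq\|A\|_F .$$

Fix $\mathcal A$ so close to $\mathcal A_0$ that $\sqrt n\,\varepsilon<c-\varepsilon$. The matrices $H=PA'Q$ then form a space of dimension $rh$, whose nonzero elements satisfy $\mathrm{tail}_r(H)<\|H\|_F$.

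If $d<rh$, one such nonzero $H$ gives the same data as $0$. Inequality (4) at $X^\star=0$ forces the decoder to return $0$, and (4) then fails at $\widetilde\Lambda^{-1}(H)$. Finally, $\bar\delta(r)\le2rn$ for every lifting into $\mathbb R^{n\times n}$. □

### Proof of Proposition 4

We need an effective form of Lemma 1.

**Lemma 4.** *If the $A_l$ have integer entries, then $F\ge-D\log(NM)$.*

Hadamard's inequality gives $F(I,I)\le D\log(K\sqrt{NM})$. From $(I,I)$, the potential can therefore decrease by at most $\frac32D\log(NMK)$. By Lemma 2 with $\varepsilon=1$, any run in which each step is taken at a rank with $v(r)\ge3\bar\delta(r)$ has fewer than $T$ steps.

In the first phase this gives $m_r\le3\bar\delta(r)$. Proposition 1(i) gives $m_r\ge\bar\delta(r)/2$. In the second phase, every step has $v(r)>6m_r\ge3\bar\delta(r)$. That phase thus stops in fewer than $T$ steps, with $v(r)\le6m_r\le18\bar\delta(r)$. □

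**Proof of Lemma 4.** Consider the integer tensor

$$z=\sum_{\pi\in\mathfrak S_D}\mathrm{sgn}(\pi)\,A_{\pi(1)}\otimes\dots\otimes A_{\pi(D)}\in(\mathbb C^N)^{\otimes D}\otimes(\mathbb C^M)^{\otimes D}.$$

A calibration acts by $P^{\otimes D}\otimes(Q^\top)^{\otimes D}$, and $\|(P,Q)\cdot z\|=\sqrt{D!}\,\mathrm{Vol}(P,Q)$.

We use Schur–Weyl duality (Fulton & Harris, 1991). Under $GL_N\times\mathfrak S_{D\ell}$, the space $(\mathbb C^N)^{\otimes D\ell}$ is an orthogonal sum of inequivalent irreducible modules $V_\lambda\otimes[\lambda]$. Here $\lambda$ runs over partitions of $D\ell$ with at most $N$ parts. The number of these partitions, and each $\dim V_\lambda$, are bounded by a polynomial in $\ell$. Let $E_\lambda$ be the corresponding projections, and let $E'_\nu$ be those for $\mathbb C^M$.

*Step 1: a well-spread component of $z^{\otimes\ell}$ is nonzero.* This is a variant of the spectrum estimation argument of Keyl & Werner (2001). Fix $\varepsilon>0$. Take a calibration from Proposition 1(ii), with its $B_l$, $L$ and $v$. Let $u$ be the image of $z$ under it, normalized to unit length.

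For $\tau>0$ and a complex orthogonal projection $S$ of rank $r$,

$$\big\langle u,\big((I+\tau S)^{\otimes D}\otimes I\big)u\big\rangle=\det\big(I+\tau(\langle B_l,SB_{l'}\rangle)_{l,l'}\big)\le e^{\tau\,\mathrm{tr}(SL)}\le e^{\tau v(r)}.$$

Average $(I+\tau S)^{\otimes D\ell}$ over the unitary conjugates of $S$. By Schur's lemma, the average is $\sum_\lambda c_\lambda E_\lambda$, where $c_\lambda$ is the character of $V_\lambda$ at $I+\tau S$ divided by $\dim V_\lambda$. The highest weight alone gives

$$c_\lambda\ge(1+\tau)^{\lambda_1+\dots+\lambda_r}/\dim V_\lambda .$$

Therefore

$$\|(E_\lambda\otimes I)u^{\otimes\ell}\|^2\le\dim V_\lambda\cdot e^{\ell\tau(2+\varepsilon)\bar\delta(r)}\,(1+\tau)^{-(\lambda_1+\dots+\lambda_r)}.$$

Choose $\tau$ so small that $(2+\varepsilon)\tau<(2+2\varepsilon)\log(1+\tau)$. As $\ell\to\infty$, the total squared mass of the partitions that violate

$$\lambda_1+\dots+\lambda_r\le(2+2\varepsilon)\,\ell\,\bar\delta(r)\quad\text{for all }r\tag{8}$$

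then tends to zero. The same holds for $\nu$.

For large $\ell$ there are thus $\lambda,\nu$ satisfying (8) with $(E_\lambda\otimes E'_\nu)u^{\otimes\ell}\ne0$. These projections commute with calibrations, so $(E_\lambda\otimes E'_\nu)z^{\otimes\ell}\ne0$.

*Step 2: integrality.* Let $h_1,h_2,\dots$ be the column heights of $\lambda$. Splitting the $D\ell$ tensor positions into groups of these sizes and taking wedge products defines a $GL_N$-equivariant surjection

$$\theta:(\mathbb C^N)^{\otimes D\ell}\to\bigotimes_c\wedge^{h_c}\mathbb C^N .$$

It has an integer matrix in the standard orthonormal bases, and $\|\theta\|=\prod_c\sqrt{h_c!}\le N^{D\ell/2}$.

The common kernel of these maps, over all splittings, is a $GL_N\times\mathfrak S_{D\ell}$-submodule. It does not contain $V_\lambda\otimes[\lambda]$, because $V_\lambda$ occurs in the target. So it lies in $\ker E_\lambda$, and $E_\lambda$ factors through the direct sum of the maps $\theta$. The same holds for $E'_\nu$.

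Hence there are splittings with $(\theta\otimes\theta')z^{\otimes\ell}\ne0$. This vector has integer coordinates, so its norm is at least $1$.

*Step 3: the bound.* Let $P,Q$ be any invertible contractions. The smallest singular value of the action of $P$ on the target of $\theta$ is

$$\exp\Big(-\sum_c(a_1+\dots+a_{h_c})\Big)=\exp\Big(-\sum_i\lambda_ia_i\Big)\ge e^{-(2+2\varepsilon)\ell\,\Psi(P)}.$$

The inequality follows from (8) by summation by parts. The same bound holds for $Q$. By equivariance,

$$e^{-(2+2\varepsilon)\ell(\Psi(P)+\Psi(Q))}\le\big\|(\theta\otimes\theta')\big((P,Q)\cdot z\big)^{\otimes\ell}\big\|\le(NM)^{D\ell/2}\big(\sqrt{D!}\,\mathrm{Vol}(P,Q)\big)^\ell .$$

Take $\ell$-th roots, let $\varepsilon\to0$, and use $D!\le(NM)^D$. This gives $F(P,Q)\ge-D\log(NM)$. □
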